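# Forecast-and-Toll Algorithms for Monotone Aggregative Ky Fan Inequalities with Application to a Nash-Cournot Equilibrium Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixed variational inequalities whose variables interact through a $d$-dimensional aggregate. In one round, a forecast of the aggregate and a toll are announced, and every player solves a private problem. Suppose that the whole problem and the private problems are strongly monotone and that the coupling is Lipschitz, with condition number $\kappa$. We prove that $O(d^2\log(2\kappa)\log(2\kappa/\varepsilon))$ rounds give relative accuracy $\varepsilon$, for any number of players. No potential function is required. A similar bound holds for monotone problems on bounded sets.

For algorithms that see only the responses to such announcements, we prove two lower bounds at accuracy $1/\kappa$. If $d\ge3$ and $\kappa$ exceeds a fixed power of $d$, our bound is optimal up to a factor $O(\log^2 d)$. Without tolls, the number of rounds can be exponential in $d$ while $\log\kappa$ is polynomial in $d$. For strongly monotone Nash-Cournot models with $n$ firms, $d$ markets and constants independent of $n$, we obtain $O(d^2\log n\log(n/\varepsilon))$ rounds.

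**Keywords** Ky Fan inequality · Aggregative game · Linear convergence · Decomposition · Lower complexity bound · Nash-Cournot model

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $A:\mathcal H\to\mathbb R^d$ be linear with $\|A\|\le1$. Given $\Phi:C\times\mathbb R^d\to\mathcal H$, put

$$F(x):=\Phi(x,Ax),\qquad f(x,y):=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).$$

We study the aggregative Ky Fan inequality

$$\text{(P)}\qquad \text{Find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\text{for all } y\in C.$$

The main example is an aggregative game. There $x=(x_1,\dots,x_n)$, the set $C$ is a product, $\varphi$ is a sum of private costs, and the $i$th block of $\Phi(x,\sigma)$ depends only on $x_i$ and $\sigma$. In a Nash-Cournot model, $Ax$ is a multiple of the vector of total outputs in the $d$ markets.

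Muu and Quoc [1] proved linear convergence of a regularization algorithm for strongly monotone Ky Fan inequalities and tested it on markets with up to 200 firms. Their iteration counts grow slowly with the number of firms, but their rate depends polynomially on a condition number. In the linear Cournot market, the Jacobian of $F$ has eigenvalues $1$ and $n+1$. A projection method with a fixed parameter therefore needs order $n$ iterations per digit. The same spectrum causes the instability of best responses found by Theocharis [2].

Many distributed and best-response methods have been developed since [3–6]. The rate guarantees known to us are polynomial in the condition number or in the inverse accuracy. Cutting-plane methods in the whole space depend logarithmically on these quantities, but polynomially on the total number of variables [7, 8]. Polynomial-time results for network Cournot models appear in [9, 10].

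Reductions to a small dimension are known under additional structure. Murphy, Sherali and Soyster [11] reduce a single market to a scalar search. Lagrangian decomposition handles separable convex programs with few linking constraints [8]. Cox, Juditsky and Nemirovski [12] decompose affine monotone problems. For a vector aggregate, another approach lets the players respond to a forecast, which is updated by a fixed-point iteration under suitable conditions [13].

In this paper, we ask how many rounds of responses are needed for a general nonlinear monotone problem. With the condition number $\kappa$ of Sect. 2, and an initial error at most one, our results are as follows.

(i) Under Assumption A below, forecasts and tolls give an $\varepsilon$-solution in $O(d^2\log(2\kappa)\log(2\kappa/\varepsilon))$ rounds. Only the aggregate response is observed.

(ii) For $d\ge3$ and $\kappa\ge(4d)^{240}$, every algorithm using only these responses needs $\Omega((d\log\kappa/\log d)^2)$ rounds for accuracy $1/\kappa$. This holds even for randomized algorithms and for games.

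(iii) Without tolls, the same accuracy requires $(c\log\kappa/(d^2\log 4d))^d$ rounds for Problem (P), provided that $d\ge2$ and $\log\kappa\ge c'd^3\log 4d$. Here $c,c'>0$ are absolute constants.

The algorithm combines the center-of-gravity method [14] with the idea of fixing the aggregate and cutting with its multiplier. That idea comes from Benders-type decomposition; see [12, 15, 16] for variational inequalities. We relax the equation for the multiplier by a fixed amount, which gives a valid cut even at infeasible forecasts.

The lower bounds draw on the maximum-type functions of [14] and on nested search lower bounds such as [17]. They do not cover algorithms that evaluate $F$ or add their own proximal terms, such as those of [1].

Section 2 presents the algorithm, and Sect. 3 removes strong monotonicity. Sections 4 and 5 contain the lower bounds. Section 6 treats the Nash-Cournot model.

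## 2 Linearly Convergent Algorithm

A mapping $G$ is strongly monotone on $C$ with modulus $\tau>0$ if $\langle G(x)-G(y),x-y\rangle\ge\tau\|x-y\|^2$ for all $x,y\in C$. It is monotone if this holds with $\tau=0$.

**Assumption A** There are constants $L\ge\tau>0$ such that:

(A1) For every $\sigma$, the mapping $\Phi(\cdot,\sigma)$ is continuous and strongly monotone on $C$ with modulus $\tau$.

(A2) $F$ is strongly monotone on $C$ with modulus $\tau$.

(A3) $\|\Phi(x,\sigma)-\Phi(x,\sigma')\|\le L\|\sigma-\sigma'\|$ for all $x\in C$ and $\sigma,\sigma'\in\mathbb R^d$.

We put $\kappa:=L/\tau$. No Lipschitz condition in $x$ is imposed. By the standard existence theory [18], (P) has a unique solution $x^*$. We write $\sigma^*:=Ax^*$ and call $x$ an $\varepsilon$-solution if $\|x-x^*\|\le\varepsilon$.

**Definition 2.1** A *signal* consists of a forecast $\sigma\in\mathbb R^d$ and a toll $\mu\in\mathbb R^d$. The *response* $r(\sigma,\mu)$ is the unique $x\in C$ such that

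$$\langle\Phi(x,\sigma)+A^*\mu,\,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1}$$

A *round* is the computation of one response. A *signal-response algorithm* chooses signals adaptively, possibly at random. It knows $\tau$ and $L$, and learns about $\Phi$ and $\varphi$ only through the responses.

In a game, (1) splits into one private problem for each player. These are strongly convex programs when $\Phi(\cdot,\sigma)$ is a gradient.

Dividing $\Phi$, $\varphi$ and the tolls by $\tau$, we suppose in this section that $\tau=1$ and $L=\kappa$. For $x=r(\sigma,\mu)$ and $x'=r(\sigma',\mu')$, adding the two inequalities (1) gives

$$\langle\Phi(x,\sigma)-\Phi(x',\sigma'),x-x'\rangle+\langle\mu-\mu',Ax-Ax'\rangle\le0.\tag{2}$$

By (A1) and (A3), it follows that

$$\|x-x'\|\le\kappa\|\sigma-\sigma'\|+\|\mu-\mu'\|.\tag{3}$$

Note that $x^*=r(\sigma^*,0)$. Define

$$g(\sigma,\mu):=\sigma-Ar(\sigma,\mu)+\kappa^{-2}\mu .$$

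**Lemma 2.1** *Under Assumption A, the mapping $g(\sigma,\cdot)$ is $2$-Lipschitz and strongly monotone with modulus $\kappa^{-2}$. Its unique zero $\mu(\sigma)$ satisfies*

$$\langle-\mu(\sigma),\sigma-\sigma^*\rangle\ge\tfrac14\|\sigma-\sigma^*\|^2,\qquad\|\mu(\sigma)\|\le2\kappa^2\|\sigma-\sigma^*\|.\tag{4}$$

*Proof* By (2) with $\sigma=\sigma'$, the mapping $-Ar(\sigma,\cdot)$ is monotone. By (3), it is $1$-Lipschitz. This proves the first assertion, and hence the existence and uniqueness of the zero.

Let $\mu=\mu(\sigma)$, $x=r(\sigma,\mu)$ and $u=\|x-x^*\|$. Then $Ax=\sigma+\kappa^{-2}\mu$, so $\|F(x)-\Phi(x,\sigma)\|\le\|\mu\|/\kappa$. Applying (2) with $(\sigma',\mu')=(\sigma^*,0)$ and using (A2), we get

$$u^2-u\|\mu\|/\kappa+\|\mu\|^2/\kappa^2+\langle\mu,\sigma-\sigma^*\rangle\le0.$$

Hence

$$\langle-\mu,\sigma-\sigma^*\rangle\ge\tfrac12\left(u^2+\|\mu\|^2/\kappa^2\right).$$

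The second inequality in (4) follows by the Cauchy-Schwarz inequality. The first follows from $\|\sigma-\sigma^*\|\le u+\|\mu\|/\kappa$. □

Thus the responses give cuts for the toll, and the toll gives a cut for the forecast. We use the same procedure at both levels.

**Procedure** $\mathrm{Cut}(G,a,z^0,R,\delta)$

Initialization. Let $X$ be the ball with center $z^0$ and radius $2R$.

Step 1. Let $z$ be the center of gravity of $X$. Compute an approximation $\hat g$ of $G(z)$.

Step 2. If $\|\hat g\|\le a\delta/2$, return $z$. Otherwise replace $X$ by $\{y\in X:\langle\hat g,y-z\rangle\le0\}$ and go to Step 1.

**Lemma 2.2** *Let $a>0$ and $K\ge1$. Suppose that $G:\mathbb R^d\to\mathbb R^d$ and $z^*$ satisfy*

$$\langle G(z),z-z^*\rangle\ge a\|z-z^*\|^2,\qquad\|G(z)\|\le Ka\|z-z^*\|,\quad\forall z.$$

*Let $\|z^0-z^*\|\le R$ and $0<\delta\le R$, and let all evaluation errors be at most $a\delta/(8K)$. Then the procedure returns a point within $\delta$ of $z^*$ after at most $3d\ln(32K^2R/\delta)$ evaluations. All evaluation points lie within $3R$ of $z^*$.*

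*Proof* The last assertion follows from the choice of the initial ball. Put $u=\|z-z^*\|$. If the procedure stops, then $au\le\|G(z)\|\le a\delta$.

Otherwise $Kau\ge\|G(z)\|\ge a\delta/4$, so the evaluation error is at most $au/2$. Consequently,

$$\frac{\langle\hat g,z-z^*\rangle}{\|\hat g\|}\ge\frac{au^2/2}{2Kau}\ge\frac{\delta}{16K^2}.$$

The ball with center $z^*$ and radius $\delta/(16K^2)$ therefore stays in $X$. By Grünbaum's theorem [19], a cut through the center of gravity retains at most a fraction $1-1/e$ of the volume. Thus there are at most $2.2\,d\ln(32K^2R/\delta)$ cuts, followed by one final evaluation. □

**Algorithm B1** (Strongly Monotone Problem)

Initialization. Choose $\sigma^0$ and $R>0$ with $\|\sigma^0-\sigma^*\|\le R$. Put $K:=8\kappa^2$ and $R_k:=RK^{-k}$.

Iteration $k$, $k=0,1,\dots$. Execute the two nested loops below.

Outer Loop. Compute $\sigma^{k+1}:=\mathrm{Cut}(-\mu(\cdot),\,1/4,\,\sigma^k,\,R_k,\,R_{k+1})$.

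Inner Loop. Whenever $\mu(\sigma)$ is required, approximate it by

$$\mathrm{Cut}\big(g(\sigma,\cdot),\,\kappa^{-2},\,0,\,KR_k,\,R_k/(32K^2)\big).$$

Each evaluation of $g$ takes one round. The aggregate response may be observed with error $R_k/(32K^4)$.

**Theorem 2.1** *Under Assumption A, each iteration of Algorithm B1 uses at most $350\,d^2\ln^2K$ rounds, and*

$$\|\sigma^k-\sigma^*\|\le RK^{-k},\qquad\|r(\sigma^k,0)-x^*\|\le\kappa RK^{-k}.$$

*In particular, for $0<\varepsilon\le R$, an $\varepsilon$-solution is obtained in at most*

$$350\,d^2\,\ln K\,\ln(K^2R/\varepsilon)$$

*rounds.*

*Proof* Suppose that $\|\sigma^k-\sigma^*\|\le R_k$. Every forecast of the outer loop lies within $3R_k$ of $\sigma^*$. By (4), $\|\mu(\sigma)\|\le6\kappa^2R_k\le KR_k$.

By Lemma 2.1, Lemma 2.2 applies to the inner loop with $a=\kappa^{-2}=8/K$. The error it permits is exactly $R_k/(32K^4)$. Since $K\ge8$, each inner loop takes at most

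$$3d\ln(1024K^5)\le25\,d\ln K$$

rounds. It returns $\mu(\sigma)$ with error at most $R_k/(32K^2)$.

This is the error permitted by Lemma 2.2 in the outer loop, whose hypotheses are (4). The outer loop therefore makes at most $3d\ln(32K^3)\le14\,d\ln K$ evaluations and gives $\|\sigma^{k+1}-\sigma^*\|\le R_{k+1}$.

The estimate for the response follows from (3). For the last assertion, take $k=\lceil\ln(\kappa R/\varepsilon)/\ln K\rceil$, add one round for $r(\sigma^k,0)$, and use $\kappa\le K/8$. □

*Remark 2.1* The signals are determined by public constants and past aggregates. If all players observe the same aggregates, each can compute the signals, and the tolls need never be paid. The process is then uncoupled in the sense of [20]: no player uses another player's cost function.

*Remark 2.2* The work between rounds takes place in $\mathbb R^d$. Exact centers of gravity are expensive, but Lemma 2.2 uses only the survival of a small ball. Vaidya's polynomial-time method [21] can be substituted, with $\ln K$ replaced by $O(\ln(dK))$ in the count for each loop.

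## 3 Avoiding Strong Monotonicity

Since $\tau$ enters only through a logarithm, a single small regularization suffices. We measure accuracy by the Auslender gap function.

**Theorem 3.1** *Let $C$ have diameter at most $D$. Suppose that (A3) holds, that $F$ is monotone, and that every $\Phi(\cdot,\sigma)$ is continuous and monotone. Let $x^0\in C$ and $0<\varepsilon\le2LD^2$, and put $\tau:=\varepsilon/(2D^2)$. Using the responses of $\Phi(x,\sigma)+\tau(x-x^0)$, one finds $x\in C$ with*

$$f(x,y)\ge-\varepsilon,\quad\forall y\in C,$$

*in at most $1+350\,d^2\ln^2(32L^2D^4/\varepsilon^2)$ rounds.*

*Proof* The regularized problem satisfies Assumption A with $\kappa=2LD^2/\varepsilon$. Perform one iteration of Algorithm B1 with $\sigma^0=Ax^0$ and $R=D$, and let $x=r(\sigma^1,0)$. Theorem 2.1 gives

$$\|\sigma^1-Ax\|\le(1+\kappa)D/(8\kappa^2)\le D/(4\kappa).$$

By (1) and (A3), we have $f(x,y)\ge-LD^2/(4\kappa)-\tau D^2\ge-\varepsilon$ for all $y\in C$. □

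## 4 Lower Bound for Signal-Response Algorithms

We now show that the costs of the two loops must multiply. The idea is to hide an independent toll near each forecast. A response carries information about the solution only after that toll has been found.

We first prove a lemma on searching random functions. Fix an integer $b\ge2$ and put

$$N:=(4d)^{6b}.$$

For $0\le l<d$, a *field* on $\mathbb R^l$ is the random function

$$\Theta(y):=\int_0^1\xi_{\lfloor y+t\mathbf 1\rfloor}\,dt .$$

Here the $\xi_\nu$, $\nu\in\mathbb Z^l$, are independent and uniform on $[0,1]$, and the floor is taken coordinatewise. For $l=0$, a field is a single uniform variable.

A field takes values in $[0,1]$ and satisfies $|\Theta(y)-\Theta(y')|\le\|y-y'\|_1$. The value $\Theta(y)$ is a convex combination of at most $l+1\le d$ of the variables, so its density is at most $d$. To *reveal* $\Theta$ at $y$ means to disclose all $\xi_\nu$ with $\|\nu-y\|_\infty\le2$. This determines $\Theta(y')$ whenever $\|y'-y\|_\infty\le1$.

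Let $\Theta_1,\dots,\Theta_m$ be independent fields on $\mathbb R^l$, where $1\le m\le d$. A *test* is a pair $(y,c)\in\mathbb R^l\times\mathbb R^m$. Put

$$\gamma_0:=0,\qquad\gamma_j:=\Theta_j(y)-c_j,\qquad S:=\{0\le j\le m:\ |\gamma_j|\ge\|\gamma\|_\infty-1/N\}.$$

An index $j\ge1$ is *old* if $\Theta_j$ was revealed earlier at a point within sup-distance $4$ of $y$. Otherwise it is *new*. The test is answered as follows.

- Every old field is revealed at $y$.
- If $S=\{j\}$, then $j$ and the sign of $\gamma_j$ are reported. Necessarily $j\ne0$.
- If $|S|\ge2$, every new field with index in $S$ is revealed at $y$. Each of these counts as one *hit*.

In a sequence of at most $Q$ tests, every point where $\Theta_j$ is revealed lies within sup-distance $4Q$ of an earlier or simultaneous hit of $\Theta_j$.

**Lemma 4.1** *Let $h\ge1$ be an integer. An adaptive procedure making at most $bh$ tests obtains $h$ or more hits with probability at most $1/(8d^2)$.*

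*Proof* We may suppose that the procedure is deterministic and makes exactly $bh$ tests. Record each test by its signed index if $|S|=1$, and otherwise by a marker followed by the indices of its hits. A run with $s$ hits has a record of length $bh+s$ over an alphabet of at most $4d$ letters.

Fix such a word. Simulate the procedure, taking the reported indices, signs and lists of hits from the word, and disclosing the true variables whenever a field is revealed. Discard the run if the word is incompatible with the rules. In this simulation, each test depends only on previously disclosed variables. Conditionally on these and on the old fields revealed in the current test, the new $\gamma_j$ are independent and have densities at most $d$.

Put $p:=4d/N$. Suppose that the word prescribes $t\ge1$ hits in the current test.

- If $t\ge2$, the word can be correct only if the corresponding $|\gamma_j|$ lie within $1/N$ of the first of them. This has conditional probability at most $p^{t-1}$.
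- If $t=1$, the corresponding $|\gamma_j|$ must lie within $1/N$ of the largest old $|\gamma_i|$, taken to be zero if there is none. This has conditional probability at most $p$.

Both bounds are at most $p^{t/2}$. Hence the word is the true record with probability at most $p^{s/2}$. Since $4d\sqrt p\le(4d)^{-2b}$, the required probability is at most

$$\sum_{s\ge h}(4d)^{bh-2bs}\le2(4d)^{-bh}\le1/(8d^2).\qquad\square$$

Let $B_1$ and $B_2$ be the unit balls of $\ell_1^m$ and $\ell_2^m$, and let $P_1$ and $P_2$ be the Euclidean projections onto them. If $\|z\|_\infty>1$, then $P_1(z)$ is obtained by soft thresholding at a level at least $\|z\|_\infty-1$. Thus, for every $z$,

$$P_1(z)\text{ is unchanged if coordinates with }|z_j|<\|z\|_\infty-1\text{ are set to zero.}\tag{5}$$

**Theorem 4.1** *Let $d\ge3$ and $\kappa\ge(4d)^{240}$, and let $n\ge2$ be even. Put*

$$m:=\lfloor d/3\rfloor,\qquad b:=\left\lfloor\frac{\ln\kappa}{120\ln4d}\right\rfloor .$$

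*For every signal-response algorithm using at most $b^2m^2$ rounds, there is an $n$-player aggregative game on which it returns a $(1/\kappa)$-solution with probability at most $1/8$. The game satisfies Assumption A with $L/\tau\le\kappa$ and $\|\sigma^*\|\le1$, and its private problems are convex programs.*

*Proof* We construct a random game. By averaging, it suffices to treat deterministic algorithms. Put $Q:=b^2m^2\le N$ and $\delta:=1/(6mN)$.

*Step 1. The game.* Let $\Theta_1,\dots,\Theta_m$ be independent fields on $\mathbb R^m$. Independently, let $\zeta$ be uniform on $[0,1]^m$ and put $\omega:=\zeta/(2m)$. Define

$$\theta(w):=N^5\big(\Theta_j(N^3w)\big)_{j=1}^m,\qquad T(w):=P_2\Big((1-\delta)\big[w+\delta P_1((\omega-w)/\delta)\big]\Big).$$

The mapping $\theta$ is $mN^8$-Lipschitz. The mapping $T$ is $(1-\delta)$-Lipschitz, because the identity minus a projection is nonexpansive. Since $\omega\in B_1$, the fixed point of $T$ is $w^*:=(1-\delta)\omega$.

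Fix a smooth function $\beta:\mathbb R^m\to[0,1]$ that equals $1$ for $\|u\|\le1/(2\sqrt m)$ and $0$ for $\|u\|\ge1/\sqrt m$. As $N\ge(4d)^{12}$, we may take $\beta$ and $\nabla\beta$ to be $N$-Lipschitz.

There are $k=n/2$ players with strategies $(u_i,v_i)\in B_1\times B_2$, and $k$ players with strategies $w_i\in\mathbb R^m$. We give $\mathcal H$ the Euclidean inner product divided by $k$. The aggregate $Ax=(\bar u,\bar v,\bar w)$ consists of the three averages, padded with zeros. Thus $\|A\|\le1$. The costs of the two types are

$$\tfrac12\big(N^4-N^{18}/k\big)\|u_i\|^2+\langle N^{18}\bar u-\theta(\bar w),u_i\rangle+\tfrac12\|v_i\|^2-\beta(u_i)\langle T(\bar w),v_i\rangle$$

and $\frac12\|w_i-\bar v\|^2$. We differentiate each cost in the player's own strategy, including its effect on $\bar u$. With $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ and $\varphi=0$, this gives

$$\begin{aligned}
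\Phi_{u_i}&=N^4u_i+N^{18}\sigma_1-\theta(\sigma_3)-\nabla\beta(u_i)\langle T(\sigma_3),v_i\rangle,\\
\Phi_{v_i}&=v_i-\beta(u_i)T(\sigma_3),\\
\Phi_{w_i}&=w_i-\sigma_2 .
\end{aligned}$$

For fixed $\sigma$, this mapping is a gradient.

*Step 2. Verification of Assumption A.* Write $\Delta$ for the difference between two points. Let $U,V,W$ be the root mean squares of $\|\Delta u_i\|$, $\|\Delta v_i\|$ and $\|\Delta w_i\|$. We have

$$\begin{aligned}
\|\Delta(\nabla\beta(u_i)\langle T,v_i\rangle)\|&\le N(\|\Delta u_i\|+\|\Delta v_i\|+\|\Delta\sigma_3\|),\\
\|\Delta(\beta(u_i)T)\|&\le N\|\Delta u_i\|+(1-\delta)\|\Delta\sigma_3\| .
\end{aligned}$$

For fixed $\sigma$, these estimates give

$$\langle\Delta\Phi,\Delta x\rangle\ge(N^4-N)U^2-2NUV+V^2+W^2\ge\tfrac12\|\Delta x\|^2 .$$

For $\sigma=Ax$, we have $\|\Delta\sigma_2\|\le V$ and $\|\Delta\sigma_3\|\le W$. With $s:=\|\Delta\sigma_1\|$, we obtain

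$$\begin{aligned}
\langle\Delta F,\Delta x\rangle\ge{}&(N^4-N)U^2-2NUV-NUW\\
&+V^2+W^2-(2-\delta)VW\\
&+N^{18}s^2-mN^8Ws .
\end{aligned}$$

The second line is at least $\frac\delta2(V^2+W^2)$. Moreover,

$$\begin{aligned}
2NUV+NUW&\le36mN^3U^2+\tfrac\delta4V^2+\tfrac\delta8W^2,\\
mN^8Ws&\le12m^3N^{17}s^2+\tfrac\delta8W^2 .
\end{aligned}$$

Hence (A1) and (A2) hold with $\tau=\delta/4$. In particular, each cost is convex in the player's own strategy. Condition (A3) holds with $L=2N^{18}$, so $L/\tau\le N^{20}\le\kappa$.

The equilibrium is $u_i=\theta(w^*)/(N^4+N^{18})$ and $v_i=w_i=w^*$. Indeed, $\beta=1$ near this $u_i$, so $F$ vanishes there. Also $\|\sigma^*\|\le1$.

*Step 3. Finding the tolls.* Associate with the signal $(\sigma,\mu)$ the test

$$y=N^3\sigma_3,\qquad c=N^{-5}(N^{18}\sigma_1+\mu_1).$$

Call the round *open* if $\|\gamma\|_\infty\le1/N$. If it is not open, the response is

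$$u_i=P_1(N\gamma),\qquad v_i=P_2(-\mu_2),\qquad w_i=\sigma_2-\mu_3.\tag{6}$$

To see this, note that $\|u_i\|_1=1$. Thus $\beta$ and $\nabla\beta$ vanish at $u_i$, and (1) holds.

By (5), the answer to the test determines the response (6). In an open round, all $m$ fields are revealed. Conditionally on $\zeta$, the algorithm is therefore a procedure making at most $Q$ tests. By Lemma 4.1, it has fewer than $bm^2$ hits, except with probability $1/(8d^2)$.

Call an open round a *leader* if its point $y$ is at sup-distance more than $8Q$ from those of all earlier leaders. Every leader has a hit of each field within sup-distance $4Q$. Distinct leaders use distinct hits. Outside the exceptional event, there are therefore at most $bm-1$ leaders.

*Step 4. Finding the solution.* Now condition on $\Theta_1,\dots,\Theta_m$, and regard the coordinates of $\zeta$ as fields on $\mathbb R^0$. At each leader, test them with $c=2m\sigma_3$. For this test, the vector $z:=(\omega-\sigma_3)/\delta$ equals $3N\gamma$. Setting $z_0=0$, we have

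$$S=\{j:\ |z_j|\ge\|z\|_\infty-3\}.$$

The component $\sigma_3'$ of any open round is within sup-distance $8Q/N^3\le\delta$ of that of an earlier or simultaneous leader. The corresponding vectors satisfy $\|z'-z\|_\infty\le1$. Every index with $|z_j'|\ge\|z'\|_\infty-1$ therefore belongs to the leader's set $S$.

If $S=\{j\}$, then $P_1(z')$ is the $j$th unit vector with the reported sign. Otherwise, the revealed coordinates determine $P_1(z')$ by (5). In both cases, $T(\sigma_3')$ and hence the response are known. The responses (6) do not involve $\zeta$. Thus the tests at the leaders suffice to simulate the algorithm.

Append one test with $c=2m\bar w$, where $\bar w$ is taken from the output. If the output is a $(1/\kappa)$-solution, then $\|\bar w-\omega\|_\infty\le2\delta$. All coordinates of $\zeta$ are then revealed, so there have been $m$ hits. By Lemma 4.1, this occurs within the first $bm$ tests with probability at most $1/(8d^2)$.

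The total probability of success is at most $2/(8d^2)\le1/8$. □

**Corollary 4.1** *Let $d\ge3$ and $\kappa\ge(4d)^{240}$. Consider the problems satisfying Assumption A with $L/\tau\le\kappa$ and $\|\sigma^*\|\le1$. The optimal worst-case number of rounds in which a signal-response algorithm finds a $(1/\kappa)$-solution is*

$$\Omega\big(d^2\log^2\kappa/\log^2d\big)\quad\text{and}\quad O\big(d^2\log^2\kappa\big).$$

*Remark 4.1* Take $n=2\kappa$ in Theorem 4.1 and divide the costs by $\tau$. Each player's marginal cost then has modulus at least $1$ and is $1$-Lipschitz in the sum of the strategies. For fixed $d\ge3$, order $\log^2n$ rounds are thus necessary and sufficient for accuracy $2/n$, even though each player is well conditioned.

## 5 Necessity of the Tolls

For $d=1$, Lemma 2.1 shows that $\sigma-Ar(\sigma,0)$ has the sign of $\sigma-\sigma^*$. Bisection on the forecast then solves (P) without tolls. Under Assumption A alone, this has no efficient extension to large $d$.

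**Theorem 5.1** *Let $d\ge2$, and suppose that*

$$b:=\left\lfloor\frac{\ln\kappa}{252\,d^2\ln4d}\right\rfloor\ge d .$$

*Consider a signal-response algorithm that uses fewer than $b^d$ rounds, all with $\mu=0$. There is an instance of* (P)*, satisfying Assumption A with $L/\tau\le\kappa$ and $\|\sigma^*\|\le1$, on which it returns a $(1/\kappa)$-solution with probability at most $1/8$.*

*Proof* Again we construct a random instance and consider a deterministic algorithm. Put

$$N:=(4d)^{6b},\quad Q:=b^d,\quad M_j:=N^{3(d-j)},\quad E:=N^{3d},\quad\Gamma:=(4dE)^2 .$$

Since $b\ge d$, we have $Q\le N$.

*Step 1. The instance.* Take $C=\mathcal H=\mathbb R^d$, $A=I$ and $\varphi=0$. Put

$$\alpha_j:=\Gamma^{d-j},\qquad\lambda_j:=\Gamma^{2(d+1-j)},\qquad y_j:=\lambda_j\sigma_j .$$

For $j=1,\dots,d$, let $\Theta_j$ be a field on $\mathbb R^{d-j}$, these fields being independent. Write $y_{>j}=(y_{j+1},\dots,y_d)$ and $\gamma_j(y):=\Theta_j(M_jy_{>j})-y_j$. Define $\chi_1:=1$ and

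$$\chi_j(x):=\min\Big\{1,\ \max\big\{0,\ 2-2^j\max_{i<j}|x_i|\big\}\Big\},\qquad2\le j\le d+1 .$$

Let $\pi$ be the projection onto $[-1,1]$, and set

$$\psi_j(x,y):=y_j-3\chi_j(x)\,\pi(2N\gamma_j(y)),\qquad\Phi_j(x,\sigma):=\alpha_j\big(x_j+\psi_j(x,y)\big).$$

The function $\psi_j$ increases in $y_j$ with slope between $1$ and $E$. In the sup-norm, it is $E$-Lipschitz in $(x_1,\dots,x_{j-1})$ and in $y_{>j}$.

For fixed $\sigma$, put $a_j:=\sqrt{\alpha_j}\,|\Delta x_j|$. Since $E/\sqrt\Gamma=1/(4d)$,

$$\langle\Delta\Phi,\Delta x\rangle\ge\sum_ja_j^2-\frac1{4d}\sum_{i\ne j}a_ia_j\ge\tfrac12\|\Delta x\|^2.\tag{7}$$

For $\sigma=x$, we have

$$\Delta F_j\,\Delta x_j\ge\alpha_j\lambda_j|\Delta x_j|^2-E\alpha_j|\Delta x_j|\Big(\sum_{i<j}|\Delta x_i|+\sum_{i>j}\lambda_i|\Delta x_i|\Big).$$

Now put $a_j:=\sqrt{\alpha_j\lambda_j}\,|\Delta x_j|$. The coefficient of $a_ia_j$ has absolute value at most $E/\lambda_j$ for $i<j$, and $E\,\Gamma^{-(i-j)/2}$ for $i>j$. Both are at most $1/(4d)$, so (7) also holds for $F$.

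Thus Assumption A holds with $\tau=1/2$ and $L=\kappa_0/2$, where

$$\kappa_0:=\Gamma^{3d}\le N^{21d^2}\le\sqrt\kappa .$$

From $F(x^*)=0$ we get $\|x^*\|_\infty\le3/\Gamma^2$. In particular, $\|\sigma^*\|\le1$.

*Step 2. The responses.* The response to $(\sigma,0)$ is given recursively by $x_j=-\psi_j(x,y)$. At this response,

$$\chi_{j+1}>0\quad\Longrightarrow\quad\chi_j=1\ \text{ and }\ |\gamma_j(y)|<1/(2N).\tag{8}$$

Indeed, $\chi_{j+1}>0$ means that $|x_i|<2^{-j}$ for all $i\le j$, which gives $\chi_j=1$. If $|\gamma_j|\ge1/(2N)$, then $|x_j|\ge2$ because $\Theta_j$ takes values in $[0,1]$. This is a contradiction.

Append a round whose forecast is the output. If the output is a $(1/\kappa)$-solution, then by (3) the response has sup-norm at most $3/\Gamma^2+1/\kappa_0<2^{-d}$. It therefore suffices to bound the probability that $\chi_{d+1}>0$ in one of at most $Q$ rounds. Let $y^t$ denote the vector $y$ in round $t$.

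*Step 3. Nested tests.* Call every round a hit of level $0$. At each hit $s$ of level $j-1$, test the single field $\Theta_j$ with $(M_jy^s_{>j},y^s_j)$. The hits of these tests are the hits of level $j$. We claim that, for $0\le j\le d$:

(H$_j$) If $\chi_{j+1}>0$ in round $t$, there is a hit $s\le t$ of level $j$ with $M_j\|y^t_{>j}-y^s_{>j}\|_\infty\le5Q$.

For $j=0$, take $s=t$. Suppose that (H$_{j-1}$) holds and that $\chi_j>0$ in round $t$. The corresponding hit $s$ of level $j-1$ satisfies

$$|\gamma_j(y^t)-\gamma_j(y^s)|\le\frac{10dQ}{N^3}\le\frac1{2N},\qquad M_j\|y^t_{>j}-y^s_{>j}\|_\infty\le1.\tag{9}$$

If also $\chi_{j+1}>0$, then (8) and (9) give $|\gamma_j(y^s)|\le1/N$. The test at $s$ thus reveals $\Theta_j$, so it lies within sup-distance $4Q$ of a hit of level $j$. Together with (9), this proves (H$_j$).

By (9), the answer to the test at $s$ also determines $\pi(2N\gamma_j(y^t))$. Either this value is the reported sign, or the required field value has been revealed. When $\chi_j=0$, the value is not needed. Conditionally on the other fields, the tests of level $j$ therefore suffice to simulate the algorithm.

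By Lemma 4.1, the first $b^{d-j+1}$ tests of level $j$ produce fewer than $b^{d-j}$ hits, except with probability $1/(8d^2)$. Outside these $d$ exceptional events, induction on $j$ shows that there is no hit of level $d$. By (H$_d$), the algorithm then fails. Its probability of success is at most $1/(8d)$. □

Unlike the instances of Theorem 4.1, these are instances of (P) that we do not claim to arise from games.

## 6 Application to a Nash-Cournot Market Equilibrium Model

Suppose that $n\ge2$ firms sell in $d$ markets. Firm $i$ chooses an output vector $x_i$ in a nonempty compact convex set $C_i\subset\mathbb R^d_+$. Its cost $h_i:C_i\to\mathbb R$ is convex and lower semicontinuous; it may be nonsmooth and may couple the markets. With $s:=\sum_ix_i$, its profit is

$$\langle p_i(s),x_i\rangle-h_i(x_i).$$

The price mapping $p_i$ is continuously differentiable near $\Sigma:=\sum_iC_i$, and its Jacobian need not be symmetric. Put

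$$G_i(x_i,s):=-p_i(s)-Dp_i(s)^Tx_i,\qquad F_i(x):=G_i\Big(x_i,\sum_jx_j\Big).$$

If $F$ is monotone, each profit is concave in the firm's own output. The equilibria are then the solutions of (P) with $C=\prod_iC_i$ and $\varphi(x)=\sum_ih_i(x_i)$.

**Corollary 6.1** *Suppose that $F$ and all $G_i(\cdot,s)$, $s\in\Sigma$, are strongly monotone with modulus $\tau$. Suppose that each $G_i(x_i,\cdot)$ is $\ell$-Lipschitz on $\Sigma$, with $\ell\ge\tau$, and that each $C_i$ has diameter at most $D$. For $0<\varepsilon\le D$, Algorithm B1 finds an $\varepsilon$-solution in*

$$O\Big(d^2\log\frac{n\ell}{\tau}\,\log\frac{n\ell D}{\tau\varepsilon}\Big)$$

*rounds, observing only the total outputs.*

*Proof* Put $Ax:=n^{-1/2}\sum_ix_i$ and $\Phi_i(x,\sigma):=G_i(x_i,P_\Sigma(\sqrt n\,\sigma))$, where $P_\Sigma$ is the projection onto $\Sigma$. Assumption A holds with $L=n\ell$. Apply Theorem 2.1 with $\sigma^0\in A(C)$ and $R=\sqrt n\,D$. □

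As an example, take in every market the demand used in [1, 11],

$$p(s)=(5000/s)^{1/\eta},\qquad\eta=1.1,$$

and let $C_i\subset[1,150]^d$. Put $w:=-p'>0$ and $c:=1+1/\eta<2$, so that $s|w'(s)|=cw(s)$.

Consider one market, with output vector $q\in\mathbb R^n_+$ and total $s$. For $z\in\mathbb R^n$ and $t:=\sum_iz_i$, the quadratic form of the Jacobian of $F$ in this market is

$$w\,(t^2+\|z\|^2)+w'\,t\,\langle q,z\rangle\ \ge\ w\,\big(t^2+\|z\|^2-c|t|\,\|z\|\big)\ \ge\ w\,(1-c^2/4)\|z\|^2,$$

since $\|q\|\le s$. Curvature conditions of this type appear in [9, 10].

On $[n,150n]$ we may therefore take $\tau=(1-c^2/4)\min w$ and $\ell=(1+150c)\max w$. The ratio $\ell/\tau$ does not depend on $n$. Hence $O(d^2\log n\log(n/\varepsilon))$ rounds suffice for $0<\varepsilon\le1$, uniformly over all convex costs and all such capacity sets. In each round, every firm solves one strongly convex program in its own $d$ variables.
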